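# Low rank tomography with random bases: the sharp dependence on the spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many measurement bases are needed to estimate a rank-$r$ state in dimension $d$ almost as accurately as with the covariant measurement, which uses all bases. Acharya and Guţă showed that $O(\lambda_{\min}^{-1}\log d)$ random bases suffice for a given state, and that $O(r\log d)$ bases give an asymptotic mean square error (MSE) of the right order. We prove that with $k\gg r$ random bases the MSE is, to leading order, that of the covariant measurement preceded by depolarising noise of strength $r/k$. The upper bound holds for all states simultaneously and involves no factor $\log d$. No other choice of $k$ bases does better on average over eigenbases.

It follows that $O(r\epsilon^{-2}\log(1/\epsilon))$ bases attain the optimal worst-case MSE within a factor $1+\epsilon$. In contrast, matching the covariant measurement within this factor at every state takes $r e^{\kappa/\epsilon}$ bases, up to polynomial factors in $\kappa/\epsilon$, where $\kappa=(r-1)(2d-r-1)/(2d-2)$. For the infidelity, and states with largest eigenvalue at most $1-\eta_0$, the corresponding number is $r\eta_0^{-1/(1+\epsilon)}$, up to logarithmic factors at fixed $\epsilon$.

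## 1. Introduction

Quantum state tomography is a standard way of validating a state preparation, and its cost grows quickly with the size of the system. Part of this cost is the number of measurement settings. Compressed sensing reduces this number for states of low rank [3]. For random orthonormal bases, a constant number identifies a pure state [4], and $O(r\log^3 d)$ identify a state of rank $r$ [5]. Recently, Cho and Kim [6] obtained optimal numbers of both settings and copies, up to polylogarithmic factors.

A finer question is how much accuracy is lost by using few settings. For a design $\mathcal S$ of $k$ bases and a large number $N$ of copies, efficient estimators have Frobenius MSE close to $R(\rho|\mathcal S)/N$, where $R(\rho|\mathcal S)$ is the trace of the inverse Fisher information. The natural benchmark is the value $\bar R(\rho)$ for the covariant measurement. Zhu [7] showed that this measurement is the best non-adaptive one on average over eigenbases, and computed its Fisher information at depolarised projections.

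Acharya, Kypraios and Guţă [2] proved that $O(r\log d)$ random bases approach the benchmark at a given state with $r$ equal eigenvalues. Acharya and Guţă [1] treated arbitrary spectra. With $D=2rd-r^2-1$, they obtained three results.

- For a given state, $R(\rho|\mathcal S)$ is within a factor $1\pm\epsilon$ of $\bar R(\rho)$ once $k$ is of order $\epsilon^{-2}\lambda_{\min}^{-1}\log D$. Here $\lambda_{\min}$ is the smallest non-zero eigenvalue.
- For a given state, $R(\rho|\mathcal S)\le 2(1+\epsilon)\frac{r+1}{r}D$ once $k$ is of order $\epsilon^{-2}r\log D$.
- For a qubit, some finite $k$, independent of the spectrum, gives $R(\rho|\mathcal S)\le(1+\epsilon)\bar R(\rho)$. No rate was obtained.

For pure states, bounds that hold at all states simultaneously are now available. Five random bases retain a constant fraction of the quantum Fisher information [8, 9]. Xiao, Yang and Zhu [9] showed that $O(\epsilon^{-2}\log(1/\epsilon))$ random bases match the covariant measurement up to $\epsilon$. The dependence on the spectrum does not arise in that model.

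In this paper we determine this dependence for every rank $r\geq2$ and every dimension. The idea is to compare the design with a noisy covariant measurement. Theorem 1 shows that the Fisher information of a random design dominates that of the noisy measurement, up to a factor $1-\epsilon$, at all states. Theorem 3 is a converse for arbitrary designs. Together they identify the effective noise level as $r/k$ (Theorem 4).

For the Frobenius distance there are two consequences. Theorem 2 removes the factor $\log D$ from the second result above, makes it uniform in the state, and replaces its constant by the optimal one. Theorem 5 sharpens the upper bound in the first result and makes the third quantitative in all dimensions. The relevant parameter turns out to be $1-\lambda_{\max}$ rather than $\lambda_{\min}$. To have $R(\rho|\mathcal S)\le(1+\epsilon)\bar R(\rho)$ whenever $1-\lambda_{\max}\ge\eta_0$, the number of bases that is necessary and sufficient is
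$$
k\approx r\,e^{\Lambda},\qquad \frac1\Lambda=\frac{\epsilon}{\kappa}+\frac{1+\epsilon}{\log(1/\eta_0)},
$$
up to factors polynomial in $\Lambda+2$ and $1/\epsilon$. Thus the polynomial dependence on $1/\epsilon$ found for pure states becomes exponential as soon as $r\ge2$, however the bases are chosen.

For the infidelity, [1] showed that $O(1/\det\rho)$ bases suffice for a qubit, and argued that no fixed number works for all states. Theorem 6 gives the exact power law behind this observation, for all $r\ge2$ and $d$.

## 2. Tomography with random bases

A design $\mathcal S$ consists of $k$ orthonormal bases of $\mathbb C^d$, $d\ge2$, each measured on $N/k$ copies. We list its $M=kd$ vectors as $u_1,\dots,u_M$. The design is *random* if the bases are the columns of independent Haar unitaries.

Let $\rho$ have rank $r$ and support projection $P$. The tangent space at $\rho$ to the manifold of rank-$r$ states is
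$$
T_\rho=\{X=X^\dagger:\ \operatorname{Tr}X=0,\ P^\perp XP^\perp=0\}.
$$
It has dimension $D\ge rd-1$, and its elements have rank at most $2r$. We give it the Frobenius inner product, and identify quadratic forms on it with symmetric operators. For a unit vector $u$ put
$$
q=q_X(u)=d\langle u|X|u\rangle,\qquad t=t_\rho(u)=d\langle u|\rho|u\rangle .
$$
If $X\in T_\rho$, then $t=0$ implies $q=0$. The Fisher information per copy is the form
$$
I(\rho|\mathcal S)[X]=\frac1M\sum_{i:\,t_\rho(u_i)>0}\frac{q_X(u_i)^2}{t_\rho(u_i)} .
$$
For $u$ uniform on the unit sphere and $\tau\ge0$, define
$$
\bar I_\tau(\rho)[X]=\mathbb E\,\frac{q^2}{t+\tau}.
$$
Then $\bar I=\bar I_0$ is the mean Fisher information over all bases, which is that of the covariant measurement. Similarly, $\bar I_\tau/(1+\tau)$ is the Fisher information of the covariant measurement performed on the depolarised state $(\rho+\tau\mathbb 1/d)/(1+\tau)$.

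A locally quadratic loss is described by a positive definite weight $G$ on $T_\rho$. We write
$$
R^G(\rho|\mathcal S)=\operatorname{Tr}[I(\rho|\mathcal S)^{-1}G],\qquad \bar R^G_\tau(\rho)=\operatorname{Tr}[\bar I_\tau(\rho)^{-1}G],
$$
with $R^G=\infty$ if the information is singular. We omit $\tau$ when it is zero, and omit $G$ for the Frobenius loss $G=\mathbb 1$. As in [1], all results concern these Cramér–Rao coefficients, which describe the limit $N\to\infty$ at a fixed state.

The *impurity* of $\rho$ is $\eta=\eta(\rho)=1-\lambda_{\max}(\rho)$. For a failure probability $\delta\in(0,1)$ we set
$$
r_\delta=r+d^{-1}\log(2/\delta).
$$
The letters $C,c$ denote positive absolute constants, which may change from line to line. In the proofs, the constants in $O(\cdot)$ are absolute too.

We often realise $u$ as $g/|g|$, where $g$ is a standard complex Gaussian vector. Then $\xi=|g|^2/d$ is independent of $u$, with mean $1$ and variance $1/d$. Moreover,
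$$
\langle g|X|g\rangle=\xi\,q_X(u),\qquad \mathbb E\,e^{-\langle g|\Gamma|g\rangle}=\det(\mathbb 1+\Gamma)^{-1}\quad(\Gamma>-\mathbb 1). \tag{1}
$$

## 3. Bounds for the MSE

**Theorem 1.** *Let $1\le r\le d$ and $\epsilon,\tau\in(0,1/2]$. Let $\mathcal S$ be a random design with*
$$
k\ \ge\ C\,\frac{r_\delta}{\epsilon\tau}\,\log\frac1{\epsilon\tau}.
$$
*With probability at least $1-\delta$, the inequality*
$$
I(\rho|\mathcal S)\ \ge\ (1-\epsilon)\,\bar I_\tau(\rho)
$$
*holds simultaneously for all states $\rho$ of rank at most $r$.*

Applied with rank $\min(2r,d)$, the theorem also shows that the design distinguishes any two states of rank at most $r$. Indeed, their difference is a tangent vector at their midpoint.

The proof is in Appendix B. It replaces the matrix Chernoff bound of [1, 2] by a scalar lower tail bound, in which each basis counts as $d/2$ independent vectors. The required properties of $\bar I_\tau$ are collected in the next lemma, proved in Appendix A. Part (c) is what makes the cost nearly linear in $1/\tau$.

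**Lemma 1.** *Let $X\in T_\rho$ with $\|X\|_2=1$, and let $0\le\tau\le1$.*

*(a) $\bar I_\tau(\rho)[X]\ge1/9$.*

*(b) If $\eta,\tau>0$, then $0\le\bar I(\rho)[X]-\bar I_\tau(\rho)[X]\le\chi(\tau/\eta)$, where $\chi$ is the increasing function $\chi(y)=12y\,(1+\log(1+1/y))$.*

*(c) If $\tau>0$, then $\mathbb E\,\dfrac{q^4}{(t+\tau)^2}\le144\,\mathbb E\,\dfrac{q^2}{(t+\tau)^2}$.*

Our first application is the sharp form of [1, Theorem 2].

**Theorem 2.** *Let $2\le r\le d$, $\epsilon\in(0,1/2]$ and $R_*=D+(r^2-1)/r$. A random design with $k\ge Cr_\delta\,\epsilon^{-2}\log(1/\epsilon)$ satisfies, with probability at least $1-\delta$,*
$$
\sup_{\operatorname{rank}\rho=r}R(\rho|\mathcal S)\le(1+\epsilon)R_* .
$$
*For every design, of any size, this supremum is at least $R_*$.*

*Proof.* Let $\rho_0=P/r$, which has the same tangent space as $\rho$, and write $t_0=t_{\rho_0}$. As computed in [2], $\bar I(\rho_0)$ equals $r/(r+1)$ on the $r^2-1$ directions with $X=PXP$, and equals $1$ on their orthogonal complement. Hence $\bar R(\rho_0)=R_*$. The lower bound follows by averaging over unitary rotations of $\rho_0$, since $I\mapsto\operatorname{Tr}I^{-1}$ is convex (this is the argument of [7]).

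For the upper bound, let $v(u)$ be the orthogonal projection of $d|u\rangle\langle u|$ onto $T_\rho$, so that $q_X=\langle v,X\rangle$. Put $y=\bar I(\rho_0)^{-1}v/t_0$. Then $\mathbb E\,yv^T=\mathbb 1$. Expanding $\mathbb E\,(t+\tau)\,|y-\bar I_\tau(\rho)^{-1}v/(t+\tau)|^2\ge0$ gives
$$
\bar R_\tau(\rho)\le\mathbb E\,|y|^2t+\tau\,\mathbb E\,|y|^2 .
$$
The function $|y(u)|$ is invariant under unitaries acting on the support of $\rho$. Averaging over these replaces $t$ by $t_0$, so the first term equals $R_*$.

For the second term let $p=\langle u|P|u\rangle=rt_0/d$. Then $|v|^2\le d^2(1-(1-p)^2)\le2rd\,t_0$. The beta distribution of $p$ gives $\mathbb E\,p^{-1}=(d-1)/(r-1)$, so $\mathbb E\,t_0^{-1}\le2$. Therefore
$$
\mathbb E|y|^2\le\tfrac94\cdot2rd\cdot2\le18R_* .
$$
We have shown that $\bar R_\tau(\rho)\le(1+18\tau)R_*$. Now apply Theorem 1 with accuracy $\epsilon/4$ and $\tau=\epsilon/72$. ∎

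The noise in Theorem 1 cannot be avoided, because a finite design has few vectors with very small outcome probability. Such vectors may carry a large amount of information, but each carries it in only one direction. The next theorem makes this precise.

**Theorem 3.** *Let $\mathcal S$ be any design of $k$ bases, and let $U\mathcal S$ be its rotation by a Haar unitary $U$. For every state $\rho$, weight $G$ and $\epsilon,\tau\in(0,1]$,*
$$
\mathbb E\,\min\{R^G(\rho|U\mathcal S),\,2\bar R^G_\tau(\rho)\}\ \ge\ (1-\epsilon)\bar R^G_\tau(\rho)-50\,\|G\|\,\frac{kd\,\tau}{\epsilon}.
$$

For a unitarily invariant loss, rotating the design is equivalent to rotating the eigenbasis of $\rho$. The minimum shows that the bound is not caused by rare large errors.

*Proof.* Let $\sigma=\tau/\epsilon$. Split $I=I(\rho|U\mathcal S)$ as $I'+I''$, where $I'$ contains the terms with $t\ge\sigma$. Let $n$ be the number of vectors with $t<\sigma$, so that $\operatorname{rank}I''\le n$.

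Each $Uu_i$ is uniform, and $1/t\le(1+\epsilon)/(t+\tau)$ for $t\ge\sigma$. Hence $\mathbb EI'\le(1+\epsilon)\bar I_\tau$. Jensen's inequality in $\xi$ and (1) give
$$
\mathbb P(t<\sigma)\le e\,\mathbb E\,e^{-\xi t/\sigma}=e\det(\mathbb 1+\rho/\sigma)^{-1}\le e\sigma,
$$
so $\mathbb En\le e\sigma kd$.

Let $J,J',J''$ be obtained from $I,I',I''$ by multiplying on both sides by $G^{-1/2}$. Put $B=G^{1/2}\bar I_\tau^{-1}G^{1/2}$. Then $\operatorname{Tr}B=\bar R^G_\tau$, and $\|B\|\le9\|G\|$ by Lemma 1(a). Let $\Pi$ be the orthogonal projection onto $\ker(J''B)$, which has codimension at most $n$. If $J$ is invertible, expanding $\|J^{1/2}B\Pi-J^{-1/2}\|_2^2\ge0$ yields
$$
\operatorname{Tr}J^{-1}\ge2\operatorname{Tr}(B\Pi)-\operatorname{Tr}(\Pi BJ'B\Pi)\ge2\operatorname{Tr}B-2n\|B\|-\operatorname{Tr}(BJ'B).
$$
For singular $J$ the same bound is trivial. The right side is at most $2\operatorname{Tr}B$, so it also bounds the minimum in the statement from below. Its expectation is at least $(1-\epsilon)\operatorname{Tr}B-18e\|G\|\sigma kd$, and $18e<50$. ∎

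## 4. Nearly pure states

From now on $2\le r\le d$. By Lemma 1(b), noise much weaker than the impurity has little effect. It remains to understand states of small impurity.

Fix an eigenvector $\psi$ for the largest eigenvalue of $\rho$. Decompose $T_\rho=T_0\oplus T_1$, where
$$
T_0=\{|\phi\rangle\langle\psi|+|\psi\rangle\langle\phi|:\ \phi\perp\psi\}
$$
and $T_1$ consists of the tangent vectors commuting with $|\psi\rangle\langle\psi|$. The dimensions and their ratio are
$$
n_0=2(d-1),\qquad n_1=(r-1)(2d-r-1),\qquad\kappa=n_1/n_0 .
$$
Note that $(r-1)/2\le\kappa\le r-1$ and $n_1\ge rd/4$.

**Lemma 2.** *Suppose that $0<z:=\eta+\tau\le1/2$. Then $\bar I_\tau(\rho)$ is block diagonal with respect to $T_0\oplus T_1$, and*
$$
\big\|\bar I_\tau|_{T_0}-\mathbb 1\big\|\le C\sqrt z,\qquad\big\|\bar I_\tau|_{T_1}-\log(1/z)\,\mathbb 1\big\|\le C .
$$

The proof is in Appendix A. For a qubit and $\tau=0$, the logarithm already appears in [1, Table 1]. We can now identify the MSE of a random design for every spectrum.

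**Theorem 4.** *Let $K=k/r$ exceed a sufficiently large absolute constant, and put $\gamma=C\log\log K/\log K$.*

*(a) With probability at least $1-K^{-rd}$, a random design satisfies $R(\rho|\mathcal S)\le(1+\gamma)\bar R_{r/k}(\rho)$ for all states of rank $r$.*

*(b) For every design of $k$ bases and every state of rank $r$,*
$$
\mathbb E\min\{R(\rho|U\mathcal S)/\bar R_{r/k}(\rho),\,2\}\ge1-\gamma .
$$

*In particular, for a random design $R(\rho|\mathcal S)/\bar R_{r/k}(\rho)\to1$ in probability as $k/r\to\infty$, at a rate independent of $d$, $r$ and $\rho$.*

*Proof.* Put $L=\log K$ and $\tau_\pm=L^{\pm4}/K$. We claim that, as quadratic forms,
$$
\Big(1-C\frac{\log L}L\Big)\bar I_{1/K}\le\bar I_{\tau_\pm}\le\Big(1+C\frac{\log L}L\Big)\bar I_{1/K}. \tag{2}
$$
If $\eta\ge K^{-1/2}$, this follows from Lemma 1(a,b). Otherwise, the three values of $z=\eta+\tau$ are at most $2K^{-1/2}$ and differ by factors of at most $L^8$, so it follows from Lemma 2.

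For (a), use (2) and Theorem 1 with $\epsilon=1/L$, $\tau=\tau_+$ and $\delta=K^{-rd}$. Here $r_\delta\le3rL$, so the number of bases required is $O(rK/L)$, which is less than $k$.

For (b), first note that $\bar I_{1/K}\le CL$. This follows from Lemma 2 if $\eta\le1/4$, and from $\bar I\le\bar I_1+\chi(4)\le1+\chi(4)$ otherwise. Thus $\bar R_{1/K}\ge c\,rd/L$. Apply Theorem 3 with $\epsilon=1/L$ and $\tau=\tau_-$. Its error term is $50rd/L^3$, and $\bar R_{\tau_-}\le\bar R_{1/K}$. Together with (2) this gives (b).

Finally, if $\mathcal S$ is random then $U\mathcal S$ has the same law as $\mathcal S$. Let $Y$ be the truncated ratio in (b). Then $\mathbb E(Y-1)\ge-\gamma$, while $\mathbb E(Y-1)_+\le\gamma+K^{-rd}\le2\gamma$ by (a). Hence $\mathbb E|Y-1|\le5\gamma$. ∎

We now return to the noiseless benchmark. For $\eta_0\in[0,1/2]$ and $\epsilon\in(0,1]$, consider the requirement
$$
R(\rho|\mathcal S)\le(1+\epsilon)\bar R(\rho)\quad\text{for all rank-}r\text{ states with }\eta(\rho)\ge\eta_0. \tag{3}
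$$
Write $\ell=\log(1/\eta_0)$. The choice $\eta_0=0$, $\ell=\infty$ covers all states of rank $r$.

**Theorem 5.** *Let $\Lambda=\big(\epsilon/\kappa+(1+\epsilon)/\ell\big)^{-1}$.*

*(a) A random design satisfies (3) with probability at least $1-\delta$ if*
$$
k\ge C\,r_\delta\,e^{\Lambda}\,(\Lambda+2)^3\,\epsilon^{-2}\log^2(2/\epsilon). \tag{4}
$$

*(b) Every design satisfying (3) has*
$$
k\ge c\,r\,e^{\Lambda}\,(\Lambda+2)^{-4}. \tag{5}
$$

Before the proof we describe three cases, with $\delta$ fixed.

- If no eigenvalue exceeds $1/2$, then $O(r\epsilon^{-2}\log^2(2/\epsilon))$ bases suffice, however small $\lambda_{\min}$ is.
- For fixed $\epsilon$, the right side of (4) is $O(r/\eta_0)$, because $\Lambda\le\ell/(1+\epsilon)$. Since $\eta\ge(r-1)\lambda_{\min}$, the upper bound of [1, Theorem 1] holds with $O(1/\lambda_{\min})$ bases, uniformly in the state.
- For $\eta_0=0$, the least possible $k$ satisfies $\log(k/r)=\kappa/\epsilon+O(\log(2+\kappa/\epsilon))$. The leading term is $1/(2\epsilon)$ for the qubit model of [1, Theorem 3], and $(d-1)/(2\epsilon)$ for states of full rank.

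*Proof.* For a weight $G$, let $w_j$ be the trace of its compression to $T_j$. For the Frobenius loss, $w_j=n_j$. We invert the two blocks in Lemma 2 and use $\sqrt z\le C/\log^2z$. This gives absolute constants $z_0,C_1$ such that, whenever $0<z\le z_0$ and $w_0\le8w_1$,
$$
\Big|\bar R^G_\tau(\rho)-w_0-\frac{w_1}{\log(1/z)}\Big|\le\frac{C_1w_1}{\log^2(1/z)},\qquad\bar R^G_\tau(\rho)\le w_0+w_1. \tag{6}
$$
Let $A$ be a sufficiently large absolute constant.

***Sufficiency.*** Set
$$
b=\Lambda+A,\qquad\theta=\tfrac12e^{-b},\qquad\epsilon_1=\frac{\epsilon}{8b^2},\qquad\tau=\frac{c_1\theta\epsilon}{\log(2/\epsilon)} .
$$
Choose the absolute constant $c_1$ small enough that $\tau\le\theta$ and $\chi(\tau/\theta)\le\epsilon/72$. Since $\log(1/(\epsilon_1\tau))\le C(\Lambda+2)\log(2/\epsilon)$, condition (4) allows us to apply Theorem 1. With probability at least $1-\delta$,
$$
I(\rho|\mathcal S)\ge(1-\epsilon_1)\bar I_\tau(\rho)\quad\text{for all states of rank }r. \tag{7}
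$$

If $\eta\ge\theta$, Lemma 1(a,b) gives $\bar I_\tau\ge(1-\epsilon/8)\bar I$. Therefore
$$
I(\rho|\mathcal S)\ge(1-\epsilon/8)^2\,\bar I(\rho)\ge\bar I(\rho)/(1+\epsilon), \tag{8}
$$
and the inequality in (3) follows.

If $\eta_0\le\eta<\theta$, then $\log(1/(\eta+\tau))\ge b$ and $b\le\log(1/\eta)\le\ell$. By (6), (7) and $n_0\le2n_1$,
$$
R(\rho|\mathcal S)\le(1+2\epsilon_1)\bar R_\tau(\rho)\le n_0+\frac{n_1}b+\frac{(C_1+1)n_1}{b^2}.
$$
Applying (6) with $\tau=0$ gives
$$
(1+\epsilon)\bar R(\rho)\ge(1+\epsilon)\Big(n_0+\frac{n_1}\ell\Big)-\frac{2C_1n_1}{b^2}=n_0+\frac{n_1}\Lambda-\frac{2C_1n_1}{b^2}.
$$
Since $1/\Lambda-1/b\ge A/b^2$, the inequality in (3) holds if $A\ge3C_1+1$.

***Necessity.*** The information of one basis has rank at most $d-1$, so a finite error requires $k\ge D/(d-1)\ge r$. We may therefore assume that $\Lambda$ exceeds any given absolute constant. We may also assume $\eta_0>0$, as the remaining case follows by letting $\eta_0\to0$.

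Take a state $\rho$ whose non-zero eigenvalues are
$$
1-\eta_0,\ \mu,\dots,\mu,\qquad\mu=\eta_0/(r-1). \tag{9}
$$
For later use, we argue for any unitarily invariant loss whose weight at this state satisfies
$$
w_0\le8w_1,\qquad\|G\|\le\frac{4w_1}{n_1},\qquad\epsilon w_0+\frac{(1+\epsilon)w_1}{\ell}\le\frac{w_1}\Lambda+\frac{w_1}{\Lambda^2}. \tag{10}
$$
The Frobenius loss satisfies these conditions.

Put $\tau=e^{A-\Lambda}$. Since $\ell\ge\Lambda$, we have $\eta_0\le\tau$, and hence $\Lambda/2\le\log(1/(\eta_0+\tau))\le\Lambda-A$. Using $1/(\Lambda-A)\ge1/\Lambda+A/\Lambda^2$, we obtain from (6) and (10)
$$
\bar R^G_\tau\ge w_0+\frac{w_1}\Lambda+\frac{(A-4C_1)w_1}{\Lambda^2},\qquad(1+\epsilon)\bar R^G\le w_0+\frac{w_1}\Lambda+\frac{(2C_1+1)w_1}{\Lambda^2}.
$$

The requirement on the design applies to every rotation of $\rho$. Theorem 3 with accuracy $\Lambda^{-2}$, together with $\bar R^G_\tau\le9w_1$, therefore gives
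$$
(1+\epsilon)\bar R^G\ge\bar R^G_\tau-\frac{9w_1}{\Lambda^2}-200\,\frac{w_1}{n_1}\,kd\,\tau\Lambda^2 .
$$
For $A\ge6C_1+11$, these three inequalities imply $200\,kd\,\tau\Lambda^4\ge n_1\ge rd/4$. This is (5). ∎

## 5. Quantum infidelity

On the manifold of rank-$r$ states, the infidelity $1-\big(\operatorname{Tr}\sqrt{\sqrt\rho\,\hat\rho\sqrt\rho}\,\big)^2$ is locally quadratic. Its weight is the Bures metric [10], which in the eigenbasis of $\rho$ reads
$$
G_F[X]=\frac12\sum_{i,j:\ \lambda_i+\lambda_j>0}\frac{|X_{ij}|^2}{\lambda_i+\lambda_j}.
$$
Near a pure state almost all of this weight lies on $T_1$. The number of bases is then given by Theorem 5 with $\kappa$ formally infinite.

**Theorem 6.** *Let $\eta_0\in(0,1/2]$, $\epsilon\in(0,1]$ and $\Lambda=\ell/(1+\epsilon)$, so that $e^\Lambda=\eta_0^{-1/(1+\epsilon)}$.*

*(a) If $k$ satisfies (4), then with probability at least $1-\delta$ a random design has $I(\rho|\mathcal S)\ge\bar I(\rho)/(1+\epsilon)$ for all rank-$r$ states with $\eta\ge\eta_0$. Consequently $R^G(\rho|\mathcal S)\le(1+\epsilon)\bar R^G(\rho)$ for all these states and every weight $G$.*

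*(b) Any design with $R^{G_F}(\rho|\mathcal S)\le(1+\epsilon)\bar R^{G_F}(\rho)$ for all these states satisfies (5).*

*Proof.* (a) Define $b,\theta,\epsilon_1,\tau$ as in the sufficiency proof above, using the present $\Lambda$. Then (7) holds with probability at least $1-\delta$, and (8) covers the case $\eta\ge\theta$.

Suppose that $\eta_0\le\eta<\theta$. Then $\ell>b$, which means $\epsilon\Lambda>A$. We compare the two blocks separately, with $C$ the constant of Lemma 2.

On $T_1$, if $A\ge2C+1$,
$$
(1-\epsilon_1)\bar I_\tau\ge b-C-1\ge\Lambda+C\ge\frac{\ell+C}{1+\epsilon}\ge\frac{\bar I}{1+\epsilon}.
$$
On $T_0$, we use $\sqrt{\eta+\tau}\le e^{-b/2}\le1/\Lambda\le\epsilon/A$. If $A\ge8C$, both $\bar I_\tau$ and $\bar I$ are within $\epsilon/8$ of the identity. The required inequality follows from $(1-\epsilon/8)^2(1+\epsilon)\ge1+\epsilon/8$.

(b) Since again $\ell\ge\Lambda$, it suffices to check (10) at the state (9) for large $\Lambda$. The formula for $G_F$ gives $\|G_F\|\le1/(2\mu)$ and $w_0\le n_0$.

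An element of $T_1$ has the form $X=(-\operatorname{Tr}Y)\oplus Y$ with $Y$ acting on $\psi^\perp$, and $G_F[X]\ge\|Y\|_2^2/(4\mu)$. The ratio $\|Y\|_2^2/\|X\|_2^2$ equals $1$ on the hyperplane $\operatorname{Tr}Y=0$. It equals $1/r$ in the orthogonal direction $Y=P-|\psi\rangle\langle\psi|$. Since $n_1=1$ only when $r=d=2$,
$$
w_1\ge\frac{n_1-1+1/r}{4\mu}\ge\frac{n_1}{8\mu}.
$$
Thus $\|G_F\|\le4w_1/n_1$ and $w_0\le16\eta_0w_1\le16e^{-\Lambda}w_1\le w_1/\Lambda^2$. This proves (10). ∎

## 6. Conclusions

Restricting tomography of rank-$r$ states to $k\gg r$ random bases has the same leading effect on the asymptotic MSE as depolarising noise of strength $r/k$. No design does better on average over eigenbases. This noise barely affects the worst-case error, so a number of bases proportional to $r$ is nearly minimax among non-adaptive designs. Near pure states, however, the covariant measurement gains a logarithmic amount of information from very unlikely outcomes. Recovering this gain takes exponentially many bases in $r/\epsilon$ for the Frobenius loss, and a power of the inverse impurity for the infidelity.

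Our upper and lower bounds have the same exponential term, but differ by a factor polynomial in $\Lambda+2$ and $1/\epsilon$. We have not determined this factor, nor the sample size at which the asymptotic errors are reached. The lower bounds do not apply to adaptive measurements.

## Appendix A. Proofs of Lemmas 1 and 2

For Hermitian $Y$, Wick's formula expresses $\mathbb E\langle g|Y|g\rangle^j$ as a sum over the permutations of $j$ elements. Each term is a product of factors $\operatorname{Tr}Y^l$, one for each cycle of length $l$. Put $V=(\operatorname{Tr}Y)^2+\operatorname{Tr}Y^2$. Since $|\operatorname{Tr}Y^l|\le V^{l/2}$,
$$
\mathbb E\langle g|Y|g\rangle^2=V,\qquad\mathbb E\langle g|Y|g\rangle^4\le24V^2. \tag{11}
$$
By (1), a traceless $X$ with $\|X\|_2=1$ therefore has $\mathbb Eq^2=d/(d+1)$ and $\mathbb Eq^4\le24$.

***Proof of Lemma 1(a).*** Since $\mathbb E\xi^3\ge1$, Wick's formula gives
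$$
\mathbb E\,q^2t\le\mathbb E\langle g|X|g\rangle^2\langle g|\rho|g\rangle=1+2\operatorname{Tr}X^2\rho\le3 .
$$
By Cauchy–Schwarz, $\bar I_\tau[X]\ge(\mathbb Eq^2)^2/\mathbb E[q^2(t+\tau)]\ge(2/3)^2/4=1/9$.

***A Laplace representation.*** For a matrix $\Gamma\ge0$ and $s\ge0$, define
$$
\Sigma=(\mathbb 1+s\Gamma)^{-1},\qquad Z=\det\Sigma,\qquad\nu=\operatorname{Tr}(\mathbb 1-\Sigma),\qquad Y=\Sigma^{1/2}X\Sigma^{1/2},
$$
and let $V=V(s)$ be as in (11). Multiplying the Gaussian density by $e^{-s\langle g|\Gamma|g\rangle}$ gives $Z$ times the Gaussian density with covariance $\Sigma$. Thus
$$
\mathbb E\big[\langle g|X|g\rangle^2e^{-s\langle g|\Gamma|g\rangle}\big]=ZV,\qquad\mathbb E\big[\langle g|X|g\rangle^4e^{-s\langle g|\Gamma|g\rangle}\big]\le24ZV^2. \tag{12}
$$
We have $\operatorname{Tr}Y^2\le1$. Since $X$ is traceless, also $(\operatorname{Tr}Y)^2=(\operatorname{Tr}X(\mathbb 1-\Sigma))^2\le\|\mathbb 1-\Sigma\|_2^2\le\nu$. With a prime denoting $d/ds$, we therefore have
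$$
V\le1+\nu,\qquad sZ'=-\nu Z. \tag{13}
$$

***Proof of Lemma 1(b).*** Take $\Gamma=\rho$, and let
$$
\Delta=\bar I[X]-\bar I_\tau[X]=\mathbb E\,\frac{\tau q^2}{t(t+\tau)}\ge0 .
$$
We have $\xi/(\xi t+\tau)\ge\min(1,\xi)/(t+\tau)$, and $\mathbb E\min(1,\xi)=1-\frac12\mathbb E|\xi-1|\ge\frac12$. Hence, by (12),
$$
\frac\Delta2\le\mathbb E\,(\xi q)^2\Big(\frac1{\xi t}-\frac1{\xi t+\tau}\Big)=\int_0^\infty(1-e^{-s\tau})ZV\,ds .
$$
Put $h(s)=\min(1,s\tau)$. By (13), the last integral is at most $\int h\,(Z-sZ')\,ds$. Integrating by parts and using $(sh)'\le2h$ bounds this by $3\int hZ\,ds$.

Finally, since $\operatorname{Tr}\rho^2\le\lambda_{\max}$,
$$
1/Z\ge1+s+\tfrac12s^2(1-\operatorname{Tr}\rho^2)\ge s(1+s\eta/2).
$$
It follows that
$$
\Delta\le6\int_0^{1/\tau}\frac{\tau\,ds}{1+s\eta/2}+6\int_{1/\tau}^\infty\frac{2\,ds}{\eta s^2}=\frac{12\tau}\eta\Big(\log\Big(1+\frac\eta{2\tau}\Big)+1\Big)\le\chi(\tau/\eta).
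$$

***Proof of Lemma 1(c).*** Take $\Gamma=\rho+\tau\mathbb 1/d$, so that $\langle g|\Gamma|g\rangle=\xi(t+\tau)$. From $x^{-2}=\int_0^\infty se^{-sx}ds$, (12) and $\mathbb E\xi^2\ge1$ we get
$$
\mathbb E\frac{q^2}{(t+\tau)^2}=\int_0^\infty sZV\,ds,\qquad\mathbb E\frac{q^4}{(t+\tau)^2}\le24\int_0^\infty sZV^2\,ds .
$$
Since $s\Sigma'=-\Sigma(\mathbb 1-\Sigma)$,
$$
sV'=-2\operatorname{Tr}Y\,\operatorname{Tr}[Y(\mathbb 1-\Sigma)]-2\operatorname{Tr}[Y^2(\mathbb 1-\Sigma)]\le2\,|\operatorname{Tr}Y|\,\|Y\|_2\sqrt\nu\le V\sqrt\nu .
$$
Together with (13), this gives
$$
(s^2ZV)'\le sZV\,(2-\nu+\sqrt\nu)\le\tfrac12\,sZV\,(5-\nu).
$$
As $\Gamma$ is invertible, $V$ decays at least as $s^{-2}$ and $Z$ as $s^{-d}$. So all these integrals converge, and $s^2ZV$ vanishes at both ends. Integration yields $\int sZV\nu\,ds\le5\int sZV\,ds$. By (13), $\int sZV^2ds\le6\int sZV\,ds$, which proves (c). ∎

***Proof of Lemma 2.*** Conjugation by $\mathbb 1-2|\psi\rangle\langle\psi|$ fixes $\rho$, and acts as $-1$ on $T_0$ and as $+1$ on $T_1$. This proves block diagonality.

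Work in the eigenbasis of $\rho$, with $\psi$ as the first vector. Put
$$
x=|g_1|^2,\qquad a=1-\eta+\tau/d,\qquad W=\sum_{j\ge2}(\lambda_j+\tau/d)|g_j|^2 .
$$
Then $x$ is a standard exponential variable, $|a-1|\le z\le1/2$, and $\bar W:=\mathbb EW\in[z/2,z]$. By (1),
$$
\bar I_\tau[X]=\mathbb E\,\frac{\langle g|X|g\rangle^2}{ax+W}.
$$

A unit element of $T_0$ is $X=(|\phi\rangle\langle\psi|+|\psi\rangle\langle\phi|)/\sqrt2$ with $|\phi|=1$. Averaging over the phase of $g_1$ replaces the numerator by $x|\langle\phi|g\rangle|^2$. Therefore
$$
0\le1-a\bar I_\tau[X]=\mathbb E\,\frac{|\langle\phi|g\rangle|^2\,W}{ax+W}\le\frac{\mathbb E\,x^{-1/2}}{2\sqrt a}\;\mathbb E\big[|\langle\phi|g\rangle|^2\sqrt W\big]\le C\sqrt z .
$$
The last step uses Cauchy–Schwarz. This proves the first estimate.

A unit element of $T_1$ is $X=(-\operatorname{Tr}Y)\oplus Y$. Here $\langle g|X|g\rangle=Q-x\operatorname{Tr}Y$, where $Q=\langle g|Y|g\rangle$ depends only on $g_2,\dots,g_d$. We have $|\operatorname{Tr}Y|\le1$, and (11) gives $\mathbb EQ^2=1$ and $\mathbb EQ^4\le24$. Replacing the numerator by $Q^2$ changes the integrand by at most $(2|Q|+x)/a$, whose mean is $O(1)$.

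For every $y>0$,
$$
\mathbb E\frac1{x+y}-\log\Big(1+\frac1y\Big)=\int_1^\infty\frac{e^{-x}}{x+y}\,dx-\int_0^1\frac{1-e^{-x}}{x+y}\,dx\ \in[-1,1].
$$
Integrating out $x$ thus gives
$$
\bar I_\tau[X]=a^{-1}\,\mathbb E\big[Q^2\log(1+a/W)\big]+O(1).
$$
Replacing $W$ by $\bar W$ changes the logarithm by at most $|\log(W/\bar W)|$. The variable $W/\bar W$ is a convex combination of standard exponential variables, so convexity gives $\mathbb E(W/\bar W)^{-1/2}\le\sqrt\pi$. Since $\log^2y\le C(y+y^{-1/2})$, we get $\mathbb E\log^2(W/\bar W)\le C$. By Cauchy–Schwarz, the replacement costs $O(1)$. Hence
$$
\bar I_\tau[X]=a^{-1}\log(1+a/\bar W)+O(1)=\log(1/z)+O(1).\qquad∎
$$

## Appendix B. Proof of Theorem 1

Write $\langle f\rangle_{\mathcal S}=M^{-1}\sum_if(u_i)$. We handle the dependence within a basis by a Brascamp–Lieb inequality. The inequality and its heat flow proof are due to Carlen, Lieb and Loss [11] on the sphere, and to Barthe, Cordero-Erausquin, Ledoux and Maurey [12] on the orthogonal group. We include the unitary version for completeness.

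**Lemma 3.** *For a random design, a continuous real function $f$ on the unit sphere, and $x>0$,*
$$
\mathbb P\big(\langle f\rangle_{\mathcal S}\ge\log\mathbb Ee^{f}+x\big)\le e^{-Mx/2}.
$$

*Proof.* By Markov's inequality and independence of the bases, it suffices to show that
$$
\mathbb E\prod_{j=1}^de^{f(Ue_j)/2}\le(\mathbb Ee^f)^{d/2}.
$$
Give $U(d)$ the bi-invariant metric for which the matrices $iE_{jj}$, $(E_{jl}-E_{lj})/\sqrt2$ and $i(E_{jl}+E_{lj})/\sqrt2$, $j<l$, form an orthonormal basis of the Lie algebra. Let $H_j$ be the heat evolution of $U\mapsto e^{f(Ue_j)}$ at time $s$, and put $\varphi_j=\frac12\log H_j$.

The heat flow commutes with right translations, so $\varphi_j$ depends only on column $j$. Right multiplication by the exponential of a listed generator moves at most two columns. Hence, by Cauchy–Schwarz in each coordinate,
$$
\Big|\sum_j\nabla\varphi_j\Big|^2\le2\sum_j|\nabla\varphi_j|^2 .
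$$
Let $F=\exp\sum_j\varphi_j$. Since $\partial_s\varphi_j=\Delta\varphi_j+2|\nabla\varphi_j|^2$, integration by parts gives
$$
\frac d{ds}\,\mathbb EF=\mathbb E\,F\Big(2\sum_j|\nabla\varphi_j|^2-\Big|\sum_j\nabla\varphi_j\Big|^2\Big)\ge0 .
$$
The limits $s\to0$ and $s\to\infty$ are the two sides of the required inequality. ∎

***Covering low rank matrices.*** We use the standard net argument, as in [13]. Let $\mathcal H_j$ be the set of Hermitian matrices of rank at most $j$ and Frobenius norm at most $1$. Each has the form $VEV^\dagger$, where $V$ is a $d\times j$ contraction and $E$ is real diagonal with $\|E\|_2\le1$.

For $0<\alpha\le1$, take volumetric $\alpha/6$-nets of these two unit balls, which have real dimensions $2dj$ and $j$. They show that $\mathcal H_j$ is a union of at most $(13/\alpha)^{3dj}$ sets of diameter at most $\alpha$.

***A uniform bound for increments.*** Consider the seminorm $\mathcal N(Y)=\langle|q_Y-\operatorname{Tr}Y|\rangle_{\mathcal S}$. If $Y\in\mathcal H_r$ has eigenvalues $y_j$, Jensen's inequality in $\xi$ and (1) give
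$$
\mathbb E\,e^{\pm(q_Y-\operatorname{Tr}Y)/2}\le\prod_j\frac{e^{\mp y_j/2}}{1\mp y_j/2}\le e^{1/4}.
$$
Apply Lemma 3 with $f=|q_Y-\operatorname{Tr}Y|/2$ and $x=1$. Since $\mathbb Ee^f\le3$, we get $\mathcal N(Y)\le5$ except with probability $e^{-M/2}$. So this bound holds on a $1/4$-net of $\mathcal H_r$, except with probability $52^{3rd}e^{-M/2}$.

Let $\mathcal N_*$ be the maximum of $\mathcal N$ on $\mathcal H_r$. Splitting the spectral decomposition shows that $\mathcal N(Y)\le\sqrt j\,\mathcal N_*\|Y\|_2$ if $\operatorname{rank}Y\le jr$. On the above event, $\mathcal N_*\le5+\sqrt2\,\mathcal N_*/4$, so $\mathcal N_*\le10$. In particular,
$$
\langle|q_Y|\rangle_{\mathcal S}\le20\|Y\|_2\quad\text{for all traceless Hermitian }Y\text{ of rank at most }4r. \tag{14}
$$

***The lower tail for one state and one direction.*** Put $\beta=\epsilon\tau$, $\sigma=\tau/2$ and $\Omega=100/\beta$. For a state $\rho$ and a unit vector $X\in T_\rho$, let
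$$
f=f_{\rho,X}=\frac{\min(q^2,\Omega^2)}{t+\sigma}.
$$
Since $f$ vanishes where $t$ does, $I(\rho|\mathcal S)[X]\ge\langle f\rangle_{\mathcal S}$. The truncation at $\Omega$ lowers the mean of $q^2/(t+\sigma)$ by at most $\mathbb Eq^4/(\Omega^2\sigma)\le\epsilon/36$.

Take $s=\sigma/144$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and then Lemma 1(c) with $\sigma$ in place of $\tau$, we find
$$
-\frac1s\log\mathbb Ee^{-sf}\ \ge\ \mathbb Ef-\frac s2\,\mathbb Ef^2\ \ge\ \mathbb E\,q^2\Big[\frac1{t+\sigma}-\frac\sigma{2(t+\sigma)^2}\Big]-\frac\epsilon{36}.
$$
The bracket is at least $1/(t+2\sigma)=1/(t+\tau)$. Thus the fluctuation term is absorbed by doubling the noise. Lemma 3, applied to $-sf$ with $x=s\epsilon/36$, gives
$$
\mathbb P\big(\langle f\rangle_{\mathcal S}\le\bar I_\tau(\rho)[X]-\epsilon/18\big)\le e^{-Ms\epsilon/72}=e^{-c\beta kd}. \tag{15}
$$

***All states and directions.*** The pairs $(\rho,X)$ with $\operatorname{rank}\rho\le r$, $X\in T_\rho$ and $\|X\|_2=1$ lie in $\mathcal H_r\times\mathcal H_{2r}$. We can therefore choose at most $(13/\alpha)^{9rd}$ such pairs so that every pair is within $\alpha$ of a chosen one in both coordinates.

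Suppose that (14) holds and that the event in (15) occurs at no chosen pair. Let $(\rho,X)$ be arbitrary, and let $(\rho',X')$ be a chosen pair close to it. Pointwise,
$$
|f_{\rho,X}-f_{\rho',X'}|\le\frac{2\Omega}\sigma|q_{X-X'}|+\frac{\Omega^2}{\sigma^2}|q_{\rho-\rho'}| .
$$
Both $X-X'$ and $\rho-\rho'$ are traceless of rank at most $4r$. By (14), the two empirical averages differ by at most $C\alpha\beta^{-4}$. For the means, Cauchy–Schwarz gives
$$
\big|\bar I_\tau(\rho)[X]-\bar I_\tau(\rho')[X']\big|\le\frac{\mathbb E|q_{X-X'}\,q_{X+X'}|}\tau+\frac{\mathbb E\,q_{X'}^2|q_{\rho-\rho'}|}{\tau^2}\le\frac{7\alpha}{\tau^2}.
$$
Choose $\alpha$ to be a small absolute multiple of $\beta^5$, so that these two errors add up to at most $\epsilon/18$. Then, by Lemma 1(a),
$$
I(\rho|\mathcal S)[X]\ge\bar I_\tau(\rho)[X]-\epsilon/9\ge(1-\epsilon)\bar I_\tau(\rho)[X].
$$
The total failure probability is at most
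$$
52^{3rd}e^{-kd/2}+(13/\alpha)^{9rd}e^{-c\beta kd}.
$$
This is at most $\delta$ when $k\ge Cr_\delta\,\beta^{-1}\log(1/\beta)$. ∎
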